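\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tri}{\triangleq}
\newcommand{\noi}{\noindent}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathsf{T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Nonanticipative Rate Distortion Function of Two Source Models: Short Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stavrou, Kourtellaris and Charalambous stated formulas for the nonanticipative Rate Distortion Function (RDF) of a) the Binary Symmetric Markov Source (BSMS) with Hamming distortion, and b) the multidimensional stationary partially observed Gaussian-Markov source with square error distortion. This paper treats both sources by one elementary entropy inequality.

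For the BSMS, their theorem is proved in full, including the optimal reproduction distribution.

For the Gaussian source, their reverse water-filling formula is false as stated. This follows from a known two-dimensional example, and we show that it also fails for a scalar source observed in noise. We prove a corrected formula, the minimum of a log-determinant ratio, under their detectability and stabilizability assumptions, whenever the filtering error covariance of the source converges. This includes every stationary source of their model, with possibly singular noise covariances. For fully observed sources with nonsingular noise the corrected formula is known. Our proof dispenses with the reduction to Gaussian reproductions, the sensor-estimator separation principle, and the finite horizon programs used to derive it.
\end{abstract}

\section{Introduction}

A compression system is causal when its reproduction $Y_t$ of the source symbol $X_t$ is formed without access to $X_{t+1},X_{t+2},\ldots$ \cite{ng}. The rate of such a system is bounded below by a variant of Shannon's RDF in which the reproduction distribution obeys the same restriction. This variant goes back to Gorbunov and Pinsker \cite{gp}.

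\smallskip
\noi{\bf Nonanticipative RDF.} Write $X^n=(X_0,\ldots,X_n)$. A reproduction $Y^n$ is \emph{nonanticipative} if
\begin{align}
P_{Y^n|X^n}(dy^n|x^n)=\otimes_{t=0}^nQ_t(dy_t|y^{t-1},x^t)\label{na}
\end{align}
for some stochastic kernels $Q_t$. Given a distortion function $\rho$, put
\begin{align}
R^{na}_{0,n}(D)&\tri\inf\Big\{I(X^n;Y^n):\ \text{(\ref{na}) holds},\ \frac1{n+1}\sum_{t=0}^n\E\rho(X_t,Y_t)\le D\Big\},\label{rdf}\\
R^{na}(D)&\tri\lim_{n\to\infty}\frac{1}{n+1}R^{na}_{0,n}(D).\label{rate}
\end{align}

\noi{\bf The Two Formulas.} The main results of Stavrou, Kourtellaris and Charalambous \cite{skc} are two evaluations of (\ref{rate}). The first \cite[Theorem IV.8]{skc} concerns the BSMS($p$) with Hamming distortion. With $h$ the binary entropy function, it reads
\begin{align}
R^{na}(D)=h(1-p-D+2pD)-h(D),\qquad 0\le D\le\tfrac12.\label{bsms}
\end{align}
The second \cite[Theorem IV.9]{skc} concerns square error reproduction of the stationary process $X_t\in\mathbb R^\ell$ generated by
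\begin{align}
Z_{t+1}=AZ_t+BW_t,\qquad X_t=CZ_t+NV_t,\qquad t=0,1,\ldots,\label{model}
\end{align}
where $W_t,V_t$ are standard white Gaussian noises. It asserts that $R^{na}(D)$ equals
\begin{align}
R^{wf}(D)\tri\frac12\sum_{i=1}^\ell\log\frac{\lambda_i}{\delta_i},\qquad \delta_i=\min\{\xi,\lambda_i\},\qquad\sum_{i=1}^\ell\delta_i=D.\label{wf}
\end{align}
Here $C\Sigma C^\tr+NN^\tr=E^\tr\diag\{\lambda_i\}E$ with $E$ orthogonal, and $\Sigma\succeq0$ solves the filter equation of \cite{skc}. After its auxiliary matrices are eliminated, that equation is
\begin{align}
\Sigma=A\Sigma A^\tr+BB^\tr-A\Sigma C^\tr E^\tr\diag\Big\{\frac{\lambda_i-\delta_i}{\lambda_i^2}\Big\}EC\Sigma A^\tr.\label{wfric}
\end{align}

\subsection{Motivation for a Direct Derivation}

In \cite{skc}, the formulas are derived from a Lagrangian description of the optimal reproduction, which is assumed stationary. The Gaussian case also uses a dual characterization of (\ref{rdf}).

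\emph{The second formula is false, so it cannot be proved as stated.} The converse in \cite[Appendix D]{skc} treats the covariance of $X_t-\E\{X_t|Y^{t-1}\}$ as fixed, whereas it changes with the reproduction. Kostina and Hassibi \cite[Remark 2]{kh} pointed out this defect in the earlier water-filling formula of \cite{tsm}. Stavrou, Tanaka and Tatikonda \cite{stt} gave a counterexample to that formula, and it applies to (\ref{wf}) as well.

For fully observed sources ($C=I$, $N=0$) with $BB^\tr\succ0$, the correct value is the log-determinant program of Tanaka, Kim, Parrilo and Mitter \cite{tkpm}; see also \cite{tanaka-stat,stt}. The simplest derivation known to us is the one in \cite{tkpm,stt}, which has four stages:
\begin{enumerate}
\item an arbitrary reproduction is replaced by a linear Gaussian one;
\item the latter is replaced by a memoryless sensor followed by a Kalman filter;
\item the sensors are eliminated, giving a convex finite horizon program;
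\item this program is compared with perturbed stationary programs, and the perturbation is removed.
\end{enumerate}
Our aim is to pass from an arbitrary reproduction to the stationary formula directly, and to do so for the whole model (\ref{model}).

\subsection{Summary of Main Results and Related Literature}

\noi{\bf A Common Lower Bound.} Suppose a state evolves by $S\mapsto FS+w$, and let $e$ be the error in estimating it from the reproduction. Lemma~\ref{key} shows that, apart from two boundary terms, each time step costs at least
\begin{align*}
H(w)-H(e\,|\,Fe+w).
\end{align*}
The proof consists of the chain rule and the removal of a conditioning variable. Its regrouping of terms is the one applied to Gaussian log-determinants in \cite{tkpm,stt}. Performing it on the entropies themselves makes stages 1)--3) unnecessary. Kostina and Hassibi \cite{kh} also bound arbitrary reproductions recursively. They use the entropy power inequality, and their bound is exact for scalar Gaussian-Markov sources but not for vector sources in general.

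\smallskip
\noi{\bf The BSMS($p$).} Theorem~\ref{thm-b} proves (\ref{bsms}) and the other assertions of \cite[Theorem IV.8]{skc}. The optimal reproduction is obtained by resampling two independent bits given their sum, so there are no equations to solve. The function in (\ref{bsms}) and its convexity are familiar from Wyner and Ziv \cite{wz}. A related causal RDF is computed in \cite{jmp}.

\smallskip
\noi{\bf The Gaussian Source.} Theorem~\ref{thm-g} gives $R^{na}(D)$ for (\ref{model}), together with a time-invariant realization. It assumes detectability, stabilizability, and convergence of $\cov(Z_t|X^t)$. The last assumption is automatic for the stationary sources of \cite[Theorem IV.9]{skc}. It is also automatic for nonstationary sources that are fully observed or have $NN^\tr\succ0$. Stage 4) is replaced by taking a limit point of the averaged error covariances. Existence of the limit (\ref{rate}) and of the minimum in the formula come out of the same argument.

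Three further ingredients are borrowed. Time averaging of error covariances appears in \cite{stt}, the signal-to-noise matrix of the realization is that of \cite{tkpm}, and filtering a partially observed source before compression is taken from Tanaka \cite{tanaka-po}. The papers \cite{tanaka-po,ss,lk} study partially observed sources with distortion measured on the hidden state. In \cite{skc} and here it is measured on $X_t$, which leads to a state whose transition matrix and noise covariance are both singular. Singular noise with an invertible transition matrix is considered in \cite[Remark 1]{tem}; see also \cite{soc}. We handle both singularities at once by adding a small, suitably shaped noise to the state.

\smallskip
\noi{\bf Counterexamples.} Proposition~\ref{counter} checks the example of \cite{stt} against (\ref{wf}), and adds a scalar example with observation noise.

\smallskip
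No result of \cite{skc} is used, and its coding applications are not revisited. Logarithms are to base $2$. We write $H$ for entropy or differential entropy, as appropriate, and $|\cdot|$ for the determinant. A matrix is stable if its spectral radius is less than one.

\section{Nonanticipative RDF and Nonanticipatory $\epsilon$-Entropy}

In this section, we record the consequence of (\ref{na}) that is needed later. The alphabets are Polish spaces.

\begin{lemma}[Forms of nonanticipation]\label{mc}
The following are equivalent.
\begin{itemize}
\item[(a)] The reproduction satisfies (\ref{na}).
\item[(b)] $Y^t\leftrightarrow X^t\leftrightarrow(X_{t+1},\ldots,X_n)$ is a Markov chain for every $t<n$.
\item[(c)] $Y^t\leftrightarrow X^t\leftrightarrow X_{t+1}$ is a Markov chain for every $t<n$.
\end{itemize}
\end{lemma}
\begin{proof}
Integrating $y_n,\ldots,y_{t+1}$ out of (\ref{na}) leaves a kernel that depends only on $x^t$. Thus (a) implies (b), which implies (c). Now disintegrate the joint distribution in the order $X_0,Y_0,X_1,Y_1,\ldots$. Under (c), the kernels of the source symbols do not involve $y^n$, and together they form $P_{X^n}$. The remaining kernels give (a).
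\end{proof}

Condition (b) is the constraint defining the nonanticipatory $\epsilon$-entropy of \cite{gp}. That quantity therefore equals $R^{na}_{0,n}(D)$, which is \cite[Theorem III.3]{skc}. We shall use (c) in the following form:
\begin{align}
\text{a function of $X^{t+1}$ that is independent of $X^t$ is independent of $(X^t,Y^t)$.}\label{fresh}
\end{align}

\section{Lower Bound on Nonanticipative RDF and Examples}

In this section, we prove the entropy inequality and then apply it to the two sources.

\subsection{The lower bound}

The variables $S_t,w_t$ below take values either in $\{0,1\}$, with addition modulo $2$ and $F=1$, or in $\mathbb R^q$, with $F$ a $q\times q$ matrix.

\begin{lemma}[Entropy inequality]\label{key}
Let $0\le k\le n$, and suppose that
\begin{itemize}
\item[(i)] $S_t\leftrightarrow X^n\leftrightarrow Y^n$ is a Markov chain for $k\le t\le n$;
\item[(ii)] for $k\le t<n$, the pair $(S_{t+1},Y^t)$ is distributed as $(FS_t+w_t,Y^t)$, where $w_t$ is independent of $(S_t,Y^t)$.
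\end{itemize}
Let $e_t=S_t-f_t(Y^t)$, with $f_t$ measurable. Then, provided the entropies involved are finite,
\begin{align}
I(X^n;Y^n)\ge H(S_k|Y^{k-1})-H(e_n)+\sum_{t=k}^{n-1}\big[H(w_t)-H(e_t\,|\,Fe_t+w_t)\big].\label{keyeq}
\end{align}
\end{lemma}
\begin{proof}
By the chain rule and (i),
\begin{align*}
I(X^n;Y^n)\ge\sum_{t=k}^nI(S_t;Y_t|Y^{t-1})=H(S_k|Y^{k-1})-H(S_n|Y^n)+\sum_{t=k}^{n-1}\big[H(S_{t+1}|Y^t)-H(S_t|Y^t)\big].
\end{align*}
Expanding $H(S_t,FS_t+w_t|Y^t)$ in both orders and using (ii) gives
\begin{align*}
H(S_{t+1}|Y^t)-H(S_t|Y^t)=H(w_t)-H(e_t\,|\,Fe_t+w_t,Y^t).
\end{align*}
Also $H(S_n|Y^n)=H(e_n|Y^n)$. Removing the reproduction from the conditioning in these entropies of $e_t$ and $e_n$ yields (\ref{keyeq}).
\end{proof}

\subsection{Example 1: Binary Symmetric Markov Source}

Let $X_0$ be uniform on $\{0,1\}$ and $X_{t+1}=X_t\oplus w_t$, where the $w_t$ are IID Bernoulli($p$) and independent of $X_0$. Let $\rho(x,y)=x\oplus y$.

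\begin{theorem}[$R^{na}(D)$ of the BSMS($p$)]\label{thm-b}
For $0\le D\le\frac12$ and $m\tri1-p-D+2pD$,
\begin{align*}
R^{na}(D)=h(m)-h(D),
\end{align*}
and $R^{na}(D)=0$ for $D>\frac12$. For $D\le\frac12$ the rate is attained by a reproduction whose kernel at each $t\ge1$ depends only on $(X_t,Y_{t-1})$ and is given, outside null events, by
\begin{align}
\mathbb P\{Y_t=X_t\,|\,X_t,Y_{t-1}\}=\begin{cases}(1-p)(1-D)/m,&X_t=Y_{t-1},\\ p(1-D)/(1-m),&X_t\ne Y_{t-1}.\end{cases}\label{kernel}
\end{align}
This reproduction process is itself a BSMS($p$).
\end{theorem}
\begin{proof}
For independent $w\sim$ Bernoulli($p$) and $e\sim$ Bernoulli($d$), put
\begin{align*}
g(d)\tri I(w;e\oplus w)=H(w)-H(e|e\oplus w)=h(p+d-2pd)-h(d).
\end{align*}
Mutual information is convex in the channel, so $g$ is convex on $[0,1]$. Since $g\ge0=g(\frac12)$, it is nonincreasing on $[0,\frac12]$. Note that $g(D)=h(m)-h(D)$. A constant reproduction settles $D>\frac12$, so let $D\le\frac12$.

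\emph{Lower bound.} Take any reproduction admissible in (\ref{rdf}). By (\ref{fresh}), Lemma~\ref{key} applies with $k=0$, $S_t=X_t$ and $e_t=X_t\oplus Y_t$. With $d_t=\E e_t$, it gives
\begin{align*}
I(X^n;Y^n)\ge1-h(d_n)+\sum_{t=0}^{n-1}g(d_t)\ge\sum_{t=0}^ng(d_t)\ge(n+1)g(D).
\end{align*}

\emph{Upper bound.} Let $(e,w)$ be as above with $d=D$. Put $Y_0=X_0\oplus e_0$, with $e_0\sim$ Bernoulli($D$) independent of the source. For $t\ge1$, compute $K_t=X_t\oplus Y_{t-1}$. Using fresh randomness, draw $(e_t,j_t)$ from the conditional distribution of $(e,w)$ given $e\oplus w=K_t$, and put $Y_t=Y_{t-1}\oplus j_t$. Then $X_t\oplus Y_t=e_t$, and Bayes' rule gives (\ref{kernel}).

We claim that $e_t$ is Bernoulli($D$) and independent of $Y^t$. This holds for $t=0$ because $X_0$ is uniform. If it holds for $t-1$, then $K_t=e_{t-1}\oplus w_{t-1}$ is distributed as $e\oplus w$ and is independent of $Y^{t-1}$. Hence $(e_t,j_t)$ is distributed as $(e,w)$ and is independent of $Y^{t-1}$, which proves the claim.

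It follows that the distortion is $D$ at every time and that $\{Y_t\}$ is a BSMS($p$). For $t\ge1$ we have $I(X^n;Y_t|Y^{t-1})=H(j_t)-H(j_t|K_t)=g(D)$. Thus $I(X^n;Y^n)=1-h(D)+ng(D)$.
\end{proof}

\subsection{Example 2: Multidimensional Partially Observed Gaussian Source}

Consider (\ref{model}) under the following assumptions.
\begin{itemize}
\item[{\bf(G1)}] $(C,A)$ is detectable and $(A,B)$ is stabilizable.
\item[{\bf(G2)}] $Z_0$ and all the $W_t,V_t$ are independent zero mean Gaussian vectors, and $W_t,V_t$ have identity covariance.
\item[{\bf(G3)}] $\rho(x,y)=\|x-y\|^2$.
\item[{\bf(G4)}] $\cov(Z_t|X^t)$ converges as $t\to\infty$.
\end{itemize}
Stabilizability of $(A,B)$ means that $A-BJ$ is stable for some $J$. By the Hautus test \cite{hautus}, this holds if and only if no $v\neq0$ satisfies $v^*A=\lambda v^*$ and $v^*B=0$ with $|\lambda|\ge1$. Detectability of $(C,A)$ is stabilizability of $(A^\tr,C^\tr)$.

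Assumptions (G1)--(G3) are those of \cite{skc}. Assumption (G4) weakens the stationarity assumed there: if $\{(Z_t,X_t)\}$ is stationary, then
\begin{align*}
0\preceq\cov(Z_{t+1}|X^{t+1})\preceq\cov(Z_{t+1}|X_1,\ldots,X_{t+1})=\cov(Z_t|X^t).
\end{align*}
It is trivial when $C=I$ and $N=0$. It also holds when $NN^\tr\succ0$, since under (G1) the Kalman filter covariance then converges from every initial covariance \cite[Ch.~4]{am}.

We use the model only through the following description.

\begin{definition}[Observed state]\label{state}
An observed state for a zero mean Gaussian source $\{X_t\}$ is a sequence $U_t\in\mathbb R^q$, with $U_t$ a linear function of $X^t$, such that
\begin{align*}
U_t=FU_{t-1}+\nu_t,\qquad U_{-1}=0,\qquad X_t=GU_t.
\end{align*}
Here $\nu_t$ is independent of $X^{t-1}$, the covariances $\Omega_t\tri\cov(\nu_t)$ converge to some $\Omega$, the pair $(G,F)$ is detectable, and the pair $(F,\Omega)$ is stabilizable.
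\end{definition}

\begin{lemma}[Observed state of (\ref{model})]\label{lift}
Under (G1), (G2) and (G4), the vector $U_t=(\E\{Z_t|X^t\},X_t)$ is an observed state, with
\begin{align}
F=\begin{bmatrix}A&0\\CA&0\end{bmatrix},\qquad G=\begin{bmatrix}0&I\end{bmatrix},\qquad\Omega=F\Pi F^\tr-\Pi+\begin{bmatrix}B&0\\CB&N\end{bmatrix}\begin{bmatrix}B&0\\CB&N\end{bmatrix}^\tr,\label{FG}
\end{align}
where $\Pi\tri\diag\{\lim_t\cov(Z_t|X^t),\,0\}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app-lift}.
\end{proof}

For $P\succeq0$, let $P^\dagger$ be its pseudoinverse and $|P|_+$ the product of its nonzero eigenvalues, with $|0|_+=1$. Define
\begin{align*}
\Lambda(P)&\tri FPF^\tr+\Omega,\qquad r(P)\tri\frac12\log\frac{|\Lambda(P)|_+}{|P|_+},\\
{\cal P}(D)&\tri\big\{P:\ 0\preceq P\preceq\Lambda(P),\ \rank P=\rank\Lambda(P),\ \Tr(GPG^\tr)\le D\big\}.
\end{align*}

\begin{theorem}[$R^{na}(D)$ of the Gaussian source]\label{thm-g}
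Let the source have an observed state, as (\ref{model}) does under (G1)--(G4). For square error distortion and every $D>0$, the limit (\ref{rate}) exists, is finite, and equals
\begin{align}
R^{na}(D)=\min_{P\in{\cal P}(D)}\frac12\log\frac{|FPF^\tr+\Omega|_+}{|P|_+}.\label{main}
\end{align}
Moreover, let $P\in{\cal P}(D)$ and $M\tri(P^\dagger-\Lambda(P)^\dagger)^{1/2}$, and let $V^c_t$ be IID standard Gaussian vectors independent of the source. The realization
\begin{align}
K_t=U_t-F\widehat U_{t-1},\qquad O_t=MK_t+V_t^c,\qquad\widehat U_t=F\widehat U_{t-1}+PMO_t,\qquad Y_t=G\widehat U_t,\label{real}
\end{align}
with $\widehat U_{-1}=0$, is nonanticipative and satisfies
\begin{align}
\lim_{t\to\infty}\E\|X_t-Y_t\|^2=\Tr(GPG^\tr),\qquad\limsup_{n\to\infty}\frac{I(X^n;Y^n)}{n+1}\le r(P).\label{perf}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app-main}.
\end{proof}

\noi{\bf Degraded cases.}
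\begin{itemize}
\item[{\bf(1)}] \underline{Fully Observed Source:} If $C=I$, $N=0$ and $(A,B)$ is stabilizable, then $U_t=X_t$ is an observed state with $F=A$, $G=I$ and $\Omega=BB^\tr$. For $BB^\tr\succ0$, (\ref{main}) becomes the formula of \cite{tkpm,tanaka-stat,stt}:
\begin{align*}
R^{na}(D)=\min\Big\{\frac12\log\frac{|APA^\tr+BB^\tr|}{|P|}:\ 0\prec P\preceq APA^\tr+BB^\tr,\ \Tr P\le D\Big\}.
\end{align*}
\item[{\bf(2)}] \underline{Scalar Fully Observed Source:} For $A=\alpha$ and $B=\sigma_W>0$, the objective $\frac12\log(\alpha^2+\sigma_W^2/P)$ decreases in $P$, and the constraint $P\le\Lambda(P)$ says that it is nonnegative. Hence
\begin{align*}
R^{na}(D)=\max\Big\{0,\frac12\log\Big(\alpha^2+\frac{\sigma_W^2}{D}\Big)\Big\}.
\end{align*}
This special case of \cite[Theorem IV.9]{skc}, found also in \cite{tsm,do}, is therefore correct. So is the IID case $\alpha=0$.
\end{itemize}

Adding either a second coordinate or observation noise to case (2) can invalidate (\ref{wf}).

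\begin{proposition}[Failure of reverse water-filling]\label{counter}
We have $R^{na}(D)<R^{wf}(D)$ for each of the following stationary sources, both of which satisfy (G1)--(G4):
\begin{itemize}
\item[(a)] (from \cite{stt}) $A=\diag\{\sqrt3/2,\,0\}$, $B=C=I$, $N=0$, at $D=3/2$;
\item[(b)] the scalar source with $A=\sqrt{4/5}$, $B=\sqrt{3/5}$, $C=N=1$, at $D=39/16$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Equation (\ref{wfric}) reads $\Sigma=AE^\tr\diag\{\delta_i\}EA^\tr+I$. Thus $\lambda_i\ge1$, which forces $\delta_1=\delta_2=\frac34$ and $\Sigma=\diag\{\frac{25}{16},1\}$. Hence $R^{wf}(D)=\frac12\log\frac{25}9$. In case (1), $P=\diag\{\frac12,1\}$ is feasible and gives the smaller value $\frac12\log\frac{11}4$.

(b) Here $\lambda_1=\Sigma+1$ and $\delta_1=D$. Equation (\ref{wfric}) excludes $\Sigma=0$ and rearranges to
\begin{align*}
1-\frac D{\Sigma+1}=\frac3{4\Sigma^2}+\frac1{2\Sigma}-\frac14.
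\end{align*}
The left side increases in $\Sigma>0$ and the right side decreases, so $\Sigma=2$ is the only solution. Hence $R^{wf}(D)=\frac12\log\frac{16}{13}$.

The limit $\pi$ of $\cov(Z_t|X^t)$ satisfies $\pi=\sigma/(1+\sigma)$ with $\sigma=\frac45\pi+\frac35$, so $\pi=\frac12$. With $\Omega$ computed from (\ref{FG}), choose $P$ as follows:
\begin{align*}
\Omega=\begin{bmatrix}0.5&1\\1&2\end{bmatrix},\qquad P=\begin{bmatrix}1.2&1.592\\1.592&2.4375\end{bmatrix},\qquad\Lambda(P)=\begin{bmatrix}1.46&1.96\\1.96&2.96\end{bmatrix}.
\end{align*}
All decimals are exact. The matrices $P$ and $\Lambda(P)-P$ have positive diagonals, and their determinants are $0.390536$ and $0.000426$. Since $GPG^\tr=2.4375=D$, we have $P\in{\cal P}(D)$. Finally, $|\Lambda(P)|/|P|<0.48/0.39=\frac{16}{13}$.
\end{proof}

\section{Conclusion}

One entropy inequality gives an exact converse for both sources considered in \cite{skc}. For the BSMS($p$) it confirms the stated theorem. For detectable and stabilizable Gaussian sources with convergent filtering covariance, stationary ones included, it gives (\ref{main}) in place of the reverse water-filling formula. The difference is that (\ref{main}) accounts for the effect of the present error on the next prediction.

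\appendices

\section{Proof of Lemma~\ref{lift}}\label{app-lift}

Let $\Xi_t=(Z_t,X_t)$, so that $U_t=\E\{\Xi_t|X^t\}$ and $\Pi_t\tri\cov(\Xi_t-U_t)\to\Pi$. For $t\ge1$,
\begin{align*}
\Xi_t-F\Xi_{t-1}=(BW_{t-1},\ CBW_{t-1}+NV_t).
\end{align*}
This vector is independent of $\Xi^{t-1}$, and its covariance $\Omega^\circ$ is the last term in (\ref{FG}). Hence $\E\{U_t|X^{t-1}\}=FU_{t-1}$, and by joint Gaussianity $\nu_t\tri U_t-FU_{t-1}$ is independent of $X^{t-1}$. The orthogonal decomposition $\Xi_t-FU_{t-1}=(\Xi_t-U_t)+\nu_t$ gives $F\Pi_{t-1}F^\tr+\Omega^\circ=\Pi_t+\Omega_t$. Thus $\Omega_t\to\Omega$.

Let $|\lambda|\ge1$. If $u=(z,x)$ satisfies $Fu=\lambda u$ and $Gu=0$, then $x=0$, $Az=\lambda z$ and $Cz=0$. By (G1), $u=0$, so $(G,F)$ is detectable. If $v=(v_1,v_2)\ne0$ satisfies $v^*F=\lambda v^*$, then $v_2=0$ and $v_1^*A=\lambda v_1^*$. By (G1),
\begin{align*}
v^*\Omega v=(|\lambda|^2-1)v^*\Pi v+\|v_1^*B\|^2>0,
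\end{align*}
so $(F,\Omega)$ is stabilizable.\qed

\section{Proof of Theorem~\ref{thm-g}}\label{app-main}

Let $\overline R$ and $\underline R$ be the upper and lower limits of $R^{na}_{0,n}(D)/(n+1)$. We show that ${\cal P}(D)$ is nonempty, that $\overline R\le r(P)$ for every $P\in{\cal P}(D)$, and that $\underline R\ge r(P)$ for some $P\in{\cal P}(D)$. Together these facts give (\ref{main}), including the existence of the limit and of the minimum.

\medskip
\noi{\it The Realization.} Fix $P\in{\cal P}(D)$ and write $\Lambda=\Lambda(P)$. The matrices $P\preceq\Lambda$ have the same range and are invertible on it, so $M$ is well defined. Put $\Psi=I-PM^2$. Computing on that range gives
\begin{align}
\Psi\Lambda=P,\qquad\Psi\Lambda\Psi^\tr+PM^2P=P,\qquad|I+M\Lambda M|=|\Lambda|_+/|P|_+.\label{ident}
\end{align}
In (\ref{real}), $Y^t$ is a function of $X^t$ and of noise independent of the source, so the reproduction is nonanticipative. Also
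\begin{align}
U_t-\widehat U_t=\Psi K_t-PMV_t^c,\qquad K_{t+1}=F\Psi K_t-FPMV^c_t+\nu_{t+1},\label{err}
\end{align}
where $K_t$, $V_t^c$ and $\nu_{t+1}$ are independent. By (\ref{ident}),
\begin{align}
\Lambda=(F\Psi)\Lambda(F\Psi)^\tr+(FPM)(FPM)^\tr+\Omega.\label{lyap}
\end{align}
The usual Lyapunov argument \cite[Ch.~4]{am} shows that $F\Psi$ is stable. Indeed, if $v^*F\Psi=\lambda v^*$ with $|\lambda|\ge1$, then (\ref{lyap}) forces $v^*FPM=0$ and $v^*\Omega=0$. Then $v^*F=\lambda v^*$, and $v=0$ by stabilizability.

By (\ref{err}) and (\ref{lyap}),
\begin{align*}
\cov(K_{t+1})-\Lambda=(F\Psi)\big(\cov(K_t)-\Lambda\big)(F\Psi)^\tr+(\Omega_{t+1}-\Omega).
\end{align*}
Hence $\cov(K_t)\to\Lambda$, and $\cov(U_t-\widehat U_t)\to P$ by (\ref{ident}). This gives the distortion in (\ref{perf}). The rate in (\ref{perf}) follows from (\ref{ident}) and
\begin{align*}
I(X^n;Y^n)\le I(X^n;O^n)\le\sum_{t=0}^n\big[H(O_t)-H(V_t^c)\big]=\frac12\sum_{t=0}^n\log|I+M\cov(K_t)M|.
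\end{align*}

\medskip
\noi{\it Upper Bound.} For $P\in{\cal P}(D)$ and $0<s<1$ we have $sP\preceq s\Lambda(P)\preceq\Lambda(sP)\preceq\Lambda(P)$. Therefore
\begin{align}
sP\in{\cal P}(sD),\qquad r(sP)\le r(P)+\frac q2\log\frac1s.\label{scale}
\end{align}
The realization built from $sP$ has limiting distortion less than $D$, so it is admissible in (\ref{rdf}) for all large $n$. Letting $s\uparrow1$ gives $\overline R\le r(P)$.

The map $P\mapsto I-(I+\Lambda(P))^{-1}$ is continuous and order preserving, with values between $0$ and $I$. Its iterates from $0$ increase to a fixed point $P=\Lambda(P)(I+\Lambda(P))^{-1}$. This matrix satisfies $P\preceq\Lambda(P)$ with equal ranks, so by (\ref{scale}) a small multiple of it lies in ${\cal P}(D)$. In particular, $\overline R<\infty$.

\medskip
\noi{\it Lower Bound.} Along a subsequence of horizons $n$, choose reproductions admissible in (\ref{rdf}) with $I(X^n;Y^n)/(n+1)\to\underline R$. They need not be Gaussian or stationary. Suppressing their dependence on $n$, put
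\begin{align*}
P_t\tri\cov\big(U_t-\E\{U_t|Y^t\}\big),\qquad P_{-1}\tri0,\qquad\bar P_n\tri\frac1{n+1}\sum_{t=0}^nP_t.
\end{align*}

\noi{\it Step 1: Choice of $P$.} The conditional mean minimizes the second moment matrix of the error. Comparing it with the estimate $F\E\{U_{t-1}|Y^{t-1}\}$ of $U_t$, and using (\ref{fresh}), gives $P_t\preceq FP_{t-1}F^\tr+\Omega_t$. Comparing with the estimate $Y_t$ of $X_t$ gives $\Tr(GP_tG^\tr)\le\E\|X_t-Y_t\|^2$. Averaging over $t$,
\begin{align}
\bar P_n\preceq F\bar P_nF^\tr+\Omega+o(1),\qquad\Tr(G\bar P_nG^\tr)\le D.\label{avg}
\end{align}
The sequence $\bar P_n$ is bounded. Otherwise $\bar P_n/\Tr\bar P_n$ has a nonzero limit point $Q\succeq0$ with $Q\preceq FQF^\tr$ and $GQ=0$. By detectability, some $F_1=F-J_1G$ is stable. Then $Q\preceq F_1QF_1^\tr$, and iteration gives $Q=0$, a contradiction.

Pass to a further subsequence with $\bar P_n\to P$. By (\ref{avg}), $0\preceq P\preceq\Lambda(P)$ and $\Tr(GPG^\tr)\le D$.

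\smallskip
\noi{\it Step 2: Smoothing the state.} By stabilizability, some $F_2=F-\Omega J_2$ is stable. Let $T=\sum_{j\ge0}F_2^j(F_2^\tr)^j$, so that $T\succ0$ and $T-F_2TF_2^\tr=I$. For $v\in\ker\Omega$ we have $F^\tr v=F_2^\tr v$, and hence $v^\tr(T-FTF^\tr)v=\|v\|^2$. By compactness of the unit sphere,
\begin{align*}
\Theta\tri\Omega+\varepsilon(T-FTF^\tr)\succ0
\end{align*}
for all small $\varepsilon>0$. Fix such an $\varepsilon$. Then fix $k$ so that $\Theta_t\tri\Omega_{t+1}+\varepsilon(T-FTF^\tr)\succ0$ for all $t\ge k$.

Take zero mean Gaussian vectors $\zeta_t$ and $w_t$, $t\ge k$, with covariances $\varepsilon T$ and $\Theta_t$, independent of each other and of $(X^n,Y^n)$. Put
\begin{align*}
S_t=U_t+\zeta_t,\qquad e_t=S_t-\E\{U_t|Y^t\},\qquad\text{so that }\cov(e_t)=P_t+\varepsilon T.
\end{align*}
Condition (i) of Lemma~\ref{key} is clear. Condition (ii) holds because $\nu_{t+1}+\zeta_{t+1}$ and $F\zeta_t+w_t$ are both zero mean Gaussian with covariance $\Omega_{t+1}+\varepsilon T$, and by (\ref{fresh}) both are independent of $(U_t,Y^t)$. All the entropies in the lemma are finite, since $(S_t,w_t)$ and $(e_t,w_t)$ are square integrable and contain the independent nondegenerate Gaussian summand $(\zeta_t,w_t)$.

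\smallskip
\noi{\it Step 3: Evaluation of (\ref{keyeq}).} The boundary terms satisfy
\begin{align*}
H(S_k|Y^{k-1})\ge H(\zeta_k),\qquad H(e_n)\le\tfrac12\log\big|2\pi\mathrm e\big((n+1)\bar P_n+\varepsilon T\big)\big|=O(\log n).
\end{align*}
Put $P_\varepsilon=P+\varepsilon T$, $\Lambda_\varepsilon=FP_\varepsilon F^\tr+\Theta=\Lambda(P)+\varepsilon T$ and $L=P_\varepsilon F^\tr\Lambda_\varepsilon^{-1}$. We bound the conditional entropy by that of a linear estimation error, a classical device (cf.\ \cite{thomas}). Since the Gaussian distribution maximizes entropy for a given covariance,
\begin{align*}
H(e_t\,|\,Fe_t+w_t)&\le H\big(e_t-L(Fe_t+w_t)\big)\le\tfrac12\log|2\pi\mathrm e\,\Gamma_t|,\\
\Gamma_t&\tri(I-LF)(P_t+\varepsilon T)(I-LF)^\tr+L\Theta_tL^\tr.
\end{align*}
As $\sum_{t=k}^{n-1}P_t\preceq(n+1)\bar P_n$ and $\Theta_t\to\Theta$, we have $\frac1{n-k}\sum_{t=k}^{n-1}\Gamma_t\preceq\Gamma+o(1)$, where
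\begin{align*}
\Gamma\tri(I-LF)P_\varepsilon(I-LF)^\tr+L\Theta L^\tr=P_\varepsilon-P_\varepsilon F^\tr\Lambda_\varepsilon^{-1}FP_\varepsilon.
\end{align*}
The matrices $\Gamma$ and $\Theta$ are the two Schur complements in $\left[\begin{smallmatrix}P_\varepsilon&P_\varepsilon F^\tr\\FP_\varepsilon&\Lambda_\varepsilon\end{smallmatrix}\right]$, so $|\Gamma||\Lambda_\varepsilon|=|\Theta||P_\varepsilon|$. Divide (\ref{keyeq}) by $n+1$. Concavity and monotonicity of the log-determinant then give
\begin{align}
\underline R\ge\frac12\log\frac{|\Theta|}{|\Gamma|}=\frac12\log\frac{|\Lambda(P)+\varepsilon T|}{|P+\varepsilon T|}.\label{eps}
\end{align}

It remains to let $\varepsilon\downarrow0$; neither $P$ nor $T$ depends on $\varepsilon$. For $Q\succeq0$, a block expansion along $\ker Q$ gives
\begin{align*}
|Q+\varepsilon T|=\varepsilon^{\dim\ker Q}\big(|Q|_+\,|T_{\ker Q}|+o(1)\big),
\end{align*}
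where $T_{\ker Q}$ is the compression of $T$ to $\ker Q$, with determinant $1$ if the kernel is trivial. Now $\ker\Lambda(P)\subseteq\ker P$. If the inclusion were strict, (\ref{eps}) would give $\underline R=\infty$, contrary to the upper bound. So the kernels coincide, $P\in{\cal P}(D)$, and (\ref{eps}) yields $\underline R\ge r(P)$.\qed

\end{document}
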